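# Sharp Worst-Case Limits of Tensor Recovery with a Learned Column-Orthogonal Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive tensor nuclear norm (ATNN) of Peng et al. restores an $n\times n\times n_3$ tensor of low tubal rank while learning an $n_3\times r$ column-orthogonal transform from the observations. We determine the worst-case cost of learning this transform, over all algorithms.

First, exact recovery is lost. Once a constant fraction of the entries is missing or corrupted, every algorithm fails with probability $1-e^{-\Omega(n_3)}$ on some perfectly incoherent tensor of tubal rank one with $r=4$. The two recovery theorems stated for ATNN therefore cannot hold when the transform is learned.

Second, we find the best guarantee that can replace them. For tensors with incoherent transformed slices, sampled at rate $p\le1/2$, the minimax expected number of wrong entries is $(1+o(1))\,rn_3(1-p)/p$. This holds when $r\to\infty$, $r\log(nn_3)=o(n_3)$, and the sample size is of larger order than the parameter count times incoherence factors and $\log^2(nn_3)$. The formula involves neither $n$ nor the tubal rank. For robust PCA with a fixed corruption rate below $1/2$, the answer is $\Theta(rn_3)$ under analogous rank conditions. The upper bounds are information-theoretic and do not come with an efficient algorithm.

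## 1 Introduction

Hyperspectral cubes and videos often arrive with missing or corrupted entries. Restoring them is the task of *tensor completion* (TC) and *tensor robust principal component analysis* (TRPCA). A common prior for both comes from the t-SVD [Kilmer *et al.*, 2013]: after a linear transform along the third mode, each frontal slice has rank at most $R$.

For a transform fixed in advance, exact recovery has been studied under the Fourier transform [Zhang and Aeron, 2016; Lu *et al.*, 2019a], orthogonal and unitary transforms [Lu *et al.*, 2019b; Song *et al.*, 2020], and injective transforms [Ge *et al.*, 2024]. Since the best transform depends on the data, Kong *et al.* [2021] proposed to learn it. The ATNN of Peng *et al.* [2025] learns a *column-orthogonal matrix* (COM) $\mathrm D\in\mathbb R^{n_3\times r}$, where $r$ is their $r_3$. Its completion model is

$$\min_{\mathcal B,\ \mathrm D^T\mathrm D=\mathrm I}\ \sum_{k=1}^r\|\mathcal B(:,:,k)\|_*\quad s.t.\quad \mathcal P_\Omega(\mathcal B\times_3\mathrm D)=\mathcal P_\Omega(\mathcal T_0).\tag{1}$$

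Their Theorem 4 states that (1) recovers every $\mu$-incoherent tensor with high probability at sampling rate $p\ge c_0\mu R\log^2(n)/n$. Their Theorem 5 states a TRPCA analogue for a constant fraction of corruptions. These are the rates familiar from a known transform, so learning would cost nothing. This raises three questions:

1) Can any algorithm guarantee exact recovery without being given $\mathrm D$?
2) If not, how many entries must it get wrong?
3) Does the loss disappear when the column space of $\mathrm D$ is known?

To our knowledge, earlier work does not answer them. The lower bound of Candès and Tao [2010] concerns rates at which whole rows of a matrix block go unobserved. Kelner *et al.* [2023] complete most rows and columns of an arbitrary low-rank matrix. Hamaguchi and Tanigawa [2024] treat generic tensors of constant CP rank, and Li and Ng [2026] exploit a known subspace under incoherence in all three Tucker modes. The closest applicable upper bound is the pattern-counting method of Srebro *et al.* [2004], which pays for all $O(nRr+rn_3)$ parameters of the model. Our bounds pay only for the transform, as Table 1 shows.

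| Transform | Wrong entries in TC | Source |
|---|---|---|
| Known (e.g., Fourier) | $0$ with high probability | [Zhang and Aeron, 2016] |
| Learned | $O((nRr+rn_3)\log N/p)$ | pattern counting |
| Learned | $(1+o(1))\,rn_3(1-p)/p$, minimax | Theorem 2 |
| Learned, column space known | $r^2/p$ up to $\log N$, minimax for the worst space | Theorem 4 |

Table 1: Recovery error for a tensor with $N=n^2n_3$ entries. Each row holds under the hypotheses of its source.

This paper makes three contributions.

**Impossibility of Exact Recovery:** Explicit tensors satisfying the ATNN incoherence conditions defeat every algorithm that is not given $\mathrm D$, in both TC and TRPCA.

**Sharp Error Bounds:** Under slice-wise incoherence and the sampling or corruption conditions of Section 4, we determine the minimax number of wrong entries up to constants for $4\le r\le n_3/\log N$. For TC we also find the leading constant when $1\ll r\ll n_3/\log N$.

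**Limits of Subspace Information:** Even with a known column space, exact recovery at tubal rank two can require order $n^2r$ samples, for $4\le r\le(n-2)/2$ dividing $n_3$. This remains true when the third-mode unfolding is incoherent and well conditioned.

Section 2 fixes notation, and Section 3 presents the basic example and the recovery models. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. All proofs are in the supplementary material after the references.

## 2 Notations and Preliminaries

Throughout, $n\ge2$, $1\le R\le n$, $1\le r\le n_3$ and $N=n^2n_3$. Logarithms are natural. For a matrix $\mathrm B$ and a vector $d$, the tensor $\mathrm B\otimes d$ has entries $\mathrm B_{ij}d_l$. Thus $\mathcal B\times_3\mathrm D=\sum_k\mathrm B_k\otimes d_k$, where $\mathrm B_k$ are the slices of $\mathcal B$ and $d_k$ are the columns of $\mathrm D$.

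We write $\|\cdot\|_0$ for the number of nonzero entries. A set with law $\mathrm{Ber}(p)$ contains each element independently with probability $p$. For a positive semidefinite matrix, $\sigma_j(\cdot)$ denotes the $j$-th elementary symmetric function of its eigenvalues, with $\sigma_0=1$. It is a polynomial of degree $j$ in the entries, and it is positive exactly when the rank is at least $j$.

We use two published results.

**Fact 1** (zero patterns [Rónyai *et al.*, 2001]). *Let $f_1,\dots,f_M$ be real polynomials in $m$ variables whose degrees sum to at most $d$. As $\theta$ ranges over $\mathbb R^m$, the set $\{i:f_i(\theta)=0\}$ takes at most $\binom{d+m}{m}\le(d+1)^m$ values.*

**Fact 2** (a case of the matrix Chernoff bound [Tropp, 2012, Theorem 1.1]). *Let $\mathrm U\in\mathbb R^{n\times k}$ have orthonormal columns and squared row norms at most $\lambda$. If $I\sim\mathrm{Ber}(\kappa)$ is a subset of $[n]$, then $\mathrm U[I,:]$ has rank below $k$ with probability at most $ke^{-\kappa/\lambda}$.*

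## 3 Tensor Recovery with an Unknown Transformation

### 3.1 Modeling Motivation

Incoherent matrices can have a sparse linear combination. Let $u=\mathbf 1-e_1\in\mathbb R^n$, and let $f_1,\dots,f_4\in\mathbb R^{n_3}$ be orthonormal. For $\alpha,\beta\in\{\pm1\}$, put

$$\mathrm B_{\alpha\beta}=(u+\alpha e_1)(u+\beta e_1)^T,\qquad d_{\alpha\beta}=\tfrac12(f_1+\alpha f_2+\beta f_3+\alpha\beta f_4).$$

The $\mathrm B_{\alpha\beta}$ are rank-one sign matrices, and the $d_{\alpha\beta}$ are orthonormal. Expanding gives

$$\sum_{\alpha,\beta}\mathrm B_{\alpha\beta}\otimes d_{\alpha\beta}
=2\big(uu^T\otimes f_1+e_1u^T\otimes f_2+ue_1^T\otimes f_3+e_1e_1^T\otimes f_4\big).\tag{2}$$

The direction $f_4$ of the transform appears only in the tube $(1,1,:)$. Our lower bound hides almost all $r$ directions in this way. Our upper bound shows that essentially nothing more can be hidden.

### 3.2 Tensor Recovery Models

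Let $\mathcal T_0$ belong to a class $\mathfrak C$. In TC we observe $\Omega\sim\mathrm{Ber}(p)$ and $\mathcal P_\Omega(\mathcal T_0)$. In TRPCA we observe a tensor $\mathcal Y$ that equals $\mathcal T_0$ outside an unknown set $\Omega_0\sim\mathrm{Ber}(\rho)$ and is arbitrary on $\Omega_0$. An *estimator* is a Borel function of the observations, possibly randomized. It knows $\mathfrak C$ but is not given $\mathrm D$.

**Definition 1** (minimax error). *The quantities $\mathsf E_{\rm TC}(p)$ and $\mathsf E_{\rm RPCA}(\rho)$ are the values of*

$$\inf_{\hat{\mathcal T}}\ \sup_{\mathcal T_0\in\mathfrak C}\ \mathbb E\|\hat{\mathcal T}-\mathcal T_0\|_0$$

*in the two tasks. For TRPCA, the supremum also covers the corrupted values.*

Our upper bounds hold for every solution of the respective models

$$\text{find }\mathcal T\in\mathfrak C\quad s.t.\quad\mathcal P_\Omega(\mathcal T)=\mathcal P_\Omega(\mathcal T_0),\tag{3}$$

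$$\min_{\mathcal T\in\mathfrak C}\|\mathcal Y-\mathcal T\|_0.\tag{4}$$

For the class below, both models are semialgebraic, so solutions can be selected in a Borel way.

## 4 Theoretical Limits and Guarantees

### 4.1 Tensor Incoherence Condition

**Definition 2** (incoherent class). *For $\mu,\nu\ge1$, the class $\mathfrak C$ consists of the tensors $\sum_k\mathrm B_k\otimes d_k\in\mathbb R^{n\times n\times n_3}$ such that $\mathrm D=[d_k]$ is a COM with at most $r$ columns, each $\mathrm B_k$ has rank at most $R$, and*

$$\max_{i,k}\big\{\|\mathrm U_k^Te_i\|^2,\|\mathrm V_k^Te_i\|^2\big\}\le\frac{\mu R}{n},\qquad \max_l\|\mathrm D^Te_l\|^2\le\frac{\nu r}{n_3}.\tag{5}$$

*Here $\mathrm B_k=\mathrm U_k\mathrm S_k\mathrm V_k^T$ is the skinny SVD.*

Taking $\nu\ge n_3/r$ leaves $\mathrm D$ unrestricted. The slice-wise bound in (5) implies the first two incoherence conditions of [Peng *et al.*, 2025, Definition 7], because

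$$\|\mathcal U^T*_{\mathrm D}\mathring{\mathfrak e}_i\|_F^2=\sum_k\mathrm D_{1k}^2\|\mathrm U_k^Te_i\|^2,$$

and likewise for $\mathcal V$. Their third condition is printed with a Frobenius norm. That would force $\mu\ge n^2$ and make their theorems vacuous for large $n$. Following [Lu *et al.*, 2019a], we read it as

$$\Big\|\sum_k\mathrm U_k\mathrm V_k^T\otimes d_k\Big\|_\infty\le\frac{\sqrt{\mu R}}{n}.\tag{6}$$

All tensors in our lower bounds satisfy (6), and our upper bounds do not need it. Finally, set

$$q=\frac{8\mu\nu Rr\log(8rR)}{nn_3}.\tag{7}$$

### 4.2 Main Results

**Theorem 1** (Impossibility of Exact Recovery).

*a) Let $n_3\ge16$ be divisible by $4$. There is a family of tensors of third-mode rank $r=4$, satisfying (5) and (6) with $R=\mu=\nu=1$, with the following property. Every estimator recovers some member with probability at most $((1+p)/2)^{n_3/4}$ in TC, and at most $(1-\rho/2)^{n_3/4}$ in TRPCA. The second bound also holds when $\Omega_0$ is uniform among sets of size $\rho N$.*

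*b) Let $r\ge4$ divide $n_3$, and let $n\ge2r+2$. There are two tensors satisfying (5) and (6) with $R=2$, $\mu=18$, $\nu=1$ that differ in exactly $n_3/r$ entries. Their transforms have the same column space. Their third-mode unfoldings have rank $r$, condition number at most $\sqrt5$, and singular subspaces of coherence at most $36$. In TC, every estimator fails on one of them with probability at least $\frac12(1-p)^{n_3/r}$.*

Take $n=n_3\to\infty$ with $p,\rho\in(0,1)$ fixed. Part a) then contradicts Theorems 4 and 5 of [Peng *et al.*, 2025] when $\mathrm D$ is optimized, as it is in their algorithm. It does not contradict versions in which the true $\mathrm D$ is supplied. In part b), success probability above $3/4$ requires $pN\ge n^2r/2$.

**Theorem 2** (TC Theorem).

*a) Let $0<\epsilon\le1/4$ and $7\epsilon^{-2}q\log N\le p\le1/2$. For each $\mathcal T_0\in\mathfrak C$, with probability at least $1-N^{-2}$, every solution of (3) satisfies*

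$$\|\hat{\mathcal T}-\mathcal T_0\|_0\le\frac{1-p}{p}\cdot\frac{rn_3+11\epsilon^{-1}r^2\log N}{1-2\epsilon}.\tag{8}$$

*b) Let $\mu,\nu>1$, $r\ge4$, $pn^2\ge r$ and $(1-p)n_3\ge16$. Then*

$$\mathsf E_{\rm TC}(p)\ge\frac{(1-p)\,n_3}{288\,p}\,\min\Big\{r,\frac{(1-p)n_3}{4}\Big\}.\tag{9}$$

*c) Let $\mu,\nu>1$ and $p\le1/2$. Along any sequence of parameters with $r\to\infty$, $r\log N=o(n_3)$ and $q\log N+r/n^2=o(p)$,*

$$\mathsf E_{\rm TC}(p)=(1+o(1))\,\frac{1-p}{p}\,rn_3.\tag{10}$$

Under the hypotheses of both a), with $\epsilon=1/4$, and b), we get $\mathsf E_{\rm TC}(p)=\Theta(rn_3/p)$ for $r\le n_3/\log N$. For larger $r$, the two bounds differ by a factor $O(\log N)$.

By (10), the fraction of missing entries filled in wrongly is asymptotically *the number of entries of $\mathrm D$ divided by the number of samples*. With $\nu=n_3/r$ and $n_3\le n^{O(1)}$, the sampling requirement in a) is $O(\mu R\log^2(n)/n)$ for fixed $\epsilon$, the rate stated for ATNN. For bounded $\nu$, it is smaller by a factor of order $r/n_3$.

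**Theorem 3** (TRPCA Theorem). *Let $0<\rho<1/2$ and $g=(1-2\rho)^2$.*

*a) Suppose $56\,q\log N\le g$. For each $\mathcal T_0\in\mathfrak C$, with probability at least $1-N^{-2}$, for all corrupted values, every solution of (4) satisfies*

$$\|\hat{\mathcal T}-\mathcal T_0\|_0\le\frac8g\Big((rn_3+1)\log\frac8g+10r^2\log N\Big).\tag{11}$$

*b) If $\mu,\nu>1$, $4\le r\le n^2/2$ and $\rho n_3\ge16$, then*

$$\mathsf E_{\rm RPCA}(\rho)\ge\frac{\rho n_3}{288}\min\{r,\rho n_3/4\}.$$

For fixed $\rho$ and $r\le n_3/\log N$, these hypotheses give $\mathsf E_{\rm RPCA}(\rho)=\Theta(rn_3)$. The condition in a) admits tubal ranks of order $n/(\mu\log^2N)$.

For an $r$-dimensional subspace $W\subset\mathbb R^{n_3}$, let $\mathsf E^W_{\rm TC}(p)$ be the minimax error over the subclass of $\mathfrak C$ in which all $d_k$ lie in $W$.

**Theorem 4** (Known Column Space).

*a) If $28\,q\log N\le p<1$, then $\mathsf E^W_{\rm TC}(p)\le65\,r^2\log N/p$ for every $W$.*

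*b) If $\mu,\nu>1$, $r\ge32$ divides $n_3$, and $2r^2/N\le p\le r/(2n_3)$, then $\mathsf E^W_{\rm TC}(p)\ge r^2/(4608\,p)$ for some $W$.*

## 5 Discussion

The lower bounds concern the worst case, so they are compatible with the successful simulations on random tensors in [Peng *et al.*, 2025]. In Theorem 1, each slice has an incoherent column space, but the sum of these spaces contains $e_1$. An exact recovery theorem for learned transforms needs an assumption that excludes such tensors. Theorem 1 b) shows that incoherence and good conditioning of the third-mode unfolding do not suffice.

Our loss counts entries that are not exactly right. The undetermined entries in Theorem 1 a) are as large as any entry of the tensor, but those in the general construction vary only slightly. We therefore make no claim about squared error.

The upper bounds use slice-wise incoherence, which is stronger than the averaged conditions of ATNN. They concern models (3) and (4). We do not show that minimizers of (1), or any polynomial-time method, attain them.

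## 6 Conclusion

Under the ATNN incoherence conditions, no algorithm that learns the transform can guarantee exact recovery. In the regime of Theorem 2 c), the worst-case cost is asymptotically $(1-p)/p$ wrong tensor entries for each entry of the transform, and every consistent member of the class attains this bound. It remains open whether this can be achieved efficiently, and whether the logarithmic gap for $r$ of order $n_3$ can be closed.

# Supplementary Material

## A Proof of Theorem 1

Both parts combine (2) with averaging over unobserved signs, a standard device in completion lower bounds (cf. [Candès and Tao, 2010; Hariri, 2026]).

**Part a).** Split $[n_3]$ into four equal blocks. Let $f_1,f_2,f_3$ be the normalized indicators of the first three. Let $f_4$ be supported on the fourth block, with entries $\pm2/\sqrt{n_3}$ and arbitrary signs. The family consists of the resulting tensors (2), each of third-mode rank $4$.

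All entries of $\mathrm D$ are $\pm1/\sqrt{n_3}$, and all singular vectors of the slices have entries $\pm1/\sqrt n$. Hence (5) holds with $\mu=\nu=1$. The left side of (6) equals $4/(n\sqrt{n_3})\le1/n$.

Choose the signs uniformly at random. Each affects exactly one entry. If $Z$ of these $n_3/4$ entries are unobserved, their signs remain uniform given the data. The average success probability is therefore at most $\mathbb E\,2^{-Z}=((1+p)/2)^{n_3/4}$.

For TRPCA, overwrite every entry in $\Omega_0$ with the value $2$, which differs from all true entries. The same argument gives $\mathbb E\,2^{-Z}=(1-\rho/2)^{n_3/4}$. If $\Omega_0$ is uniform of size $\rho N$, then $Z$ is hypergeometric. The expectation of a convex function of $Z$ is then at most its binomial counterpart [Hoeffding, 1963, Theorem 4], so the bound persists.

**Part b).** Let $f_1,\dots,f_r$ be the normalized indicators of $r$ equal blocks. For $k\le r$, define $y_k\in\mathbb R^n$ by $y_k(1)=0$ and

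$$y_k(i)=\sqrt{\tfrac{2n}{n-1}}\,\cos\tfrac{2\pi ki}{n-1},\qquad 2\le i\le n.$$

Since $r<(n-1)/2$, these vectors are orthogonal to each other and to $u$ and $e_1$. They have norm $\sqrt n$ and entries of modulus at most $2$.

Let $\mathcal T^\pm$ be the tensor (2), with $\pm f_4$ in place of $f_4$, plus $\sum_{k=1}^r y_1y_k^T\otimes f_k$. The two tensors differ in exactly $n_3/r$ entries. These are all unobserved with probability $(1-p)^{n_3/r}$, which gives the failure bound.

Use the COM formed by the four corresponding vectors $d_{\alpha\beta}$ and by $f_5,\dots,f_r$. Its squared row norms are $r/n_3$. The transformed slices are

$$\mathrm B_{\alpha\beta}+\tfrac12\,y_1(y_1+\alpha y_2+\beta y_3\pm\alpha\beta y_4)^T\qquad\text{and}\qquad y_1y_k^T\quad(k\ge5).$$

All their nonzero singular values equal $n$, and their singular factors have squared row norms at most $17/n$. The left side of (6) is $\|\mathcal T^\pm\|_\infty/n\le6/n$. So (5) and (6) hold with $R=2$ and $\mu=18$.

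Finally, write $\mathcal T^\pm=\sum_k\mathrm C_k\otimes f_k$. The $\mathrm C_k$ are mutually orthogonal, with $n^2\le\|\mathrm C_k\|_F^2\le5n^2$ and $\|\mathrm C_k\|_\infty\le6$. The unfolding thus has rank $r$ and condition number at most $\sqrt5$. Its singular factors have squared row norms at most $36r/n^2$ and $r/n_3$. ∎

## B Lower Bounds

We first extend (2) so that $a^2$ out of $(a+1)^2$ directions of the transform are hidden.

**Lemma 1.** *Let $\mu,\nu>1$, $a\ge1$ and $r_0=(a+1)^2\le\min\{r,n_3/2\}$. Let $X,Y\subset\mathbb R^n$ be subspaces of dimension $a$, and put $\mathbb H=X\otimes Y\otimes\mathbb R^{n_3}$. There are a tensor $\mathcal T_*$ and a nonempty connected real-analytic submanifold $\mathbb M\subset\mathbb H$ of codimension at most $a^2r_0$ such that every tensor in $\mathcal T_*+\mathbb M$ lies in $\mathfrak C$ and satisfies (6).*

*Proof.* Take bases $\xi_1,\dots,\xi_a$ of $X$ and $\eta_1,\dots,\eta_a$ of $Y$, and put $\xi_0=\eta_0=0$. For $\tau>0$, define $r_0$ slices

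$$\mathrm B_{ij}=(\mathbf 1+\tau\xi_i)(\mathbf 1+\tau\eta_j)^T,\qquad 0\le i,j\le a.$$

In $\mathbb R^{n_3}$, take the normalized sine and cosine vectors of frequencies $1,\dots,\lfloor r_0/2\rfloor$, together with the normalized constant vector if $r_0$ is odd. They form a COM with squared row norms $r_0/n_3$ and entries of modulus at most $\sqrt{2/n_3}$. Multiply it on the right by an orthogonal matrix sending $\mathbf 1/\sqrt{r_0}$ to $e_1$. The resulting COM $\mathrm D^0$ has the same row norms, and $\|\mathrm D^0\mathbf 1\|_\infty\le\sqrt{2r_0/n_3}\le1$.

As $\tau\to0$ and $\mathrm D\to\mathrm D^0$, the left sides of (5) tend to $1/n$ and $r_0/n_3$. The left side of (6) tends to $\|\mathrm D^0\mathbf 1\|_\infty/n\le1/n$. Since $\mu,\nu>1$, we can fix $\tau>0$ so that (5) and (6) hold for every COM $\mathrm D$ near $\mathrm D^0$.

Let $\mathrm B\in\mathbb R^{n^2\times r_0}$ have the vectorized slices as columns. For $i,j\ge1$,

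$$\mathrm B_{ij}-\mathrm B_{i0}-\mathrm B_{0j}+\mathrm B_{00}=\tau^2\xi_i\eta_j^T.$$

So $\mathrm B$ maps some $a^2$-dimensional subspace of $\mathbb R^{r_0}$ bijectively onto $X\otimes Y$. Choose an orthogonal matrix $[\mathrm Q_1,\mathrm Q_2]$ with $\mathrm Q_1$ spanning that subspace. The unfolding of the tensor is

$$\mathrm B\mathrm D^T=(\mathrm B\mathrm Q_1)(\mathrm D\mathrm Q_1)^T+(\mathrm B\mathrm Q_2)(\mathrm D\mathrm Q_2)^T.$$

Fix $\mathrm D\mathrm Q_2=\mathrm D^0\mathrm Q_2$, and let $\mathcal T_*$ be the second term. Let $\mathrm D\mathrm Q_1$ range over a small connected neighborhood of $\mathrm D^0\mathrm Q_1$ in the manifold of orthonormal $a^2$-frames orthogonal to $\mathrm D^0\mathrm Q_2$. In $\mathbb R^{n_3\times a^2}$, this manifold has codimension

$$a^2(r_0-a^2)+\tfrac12a^2(a^2+1)\le a^2r_0.$$

Its image under the linear isomorphism $\mathrm F\mapsto\mathrm B\mathrm Q_1\mathrm F^T$ onto $\mathbb H$ is the required $\mathbb M$. ∎

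The orthogonality constraints can reveal some hidden entries. The next lemma limits this effect. For a set $S$ of positions, write $\mathrm{rk}(S)=\dim\mathcal P_S(\mathbb H)$.

**Lemma 2.** *Draw $\mathcal H$ from a law with a density on $\mathbb M$, and let $\mathcal T_0=\mathcal T_*+\mathcal H$. Fix $\Omega$ and an estimator, and let $S$ be the set of positions at which the estimate is correct. Almost surely,*

$$\mathrm{rk}(\Omega\cup S)-\mathrm{rk}(\Omega)\le a^2r_0.$$

*Proof.* Condition on the internal randomness of the estimator. Fix a set $S$ that violates the inequality. There are finitely many such sets, so it suffices to show that the estimate is correct on all of $S$ with probability zero.

Let $j\le\mathrm{rk}(\Omega)$ be the maximal rank of the differential of $\mathcal P_\Omega$ on $\mathbb M$. By analyticity and connectedness, this rank is attained on an open set of full measure. At every point of $\mathbb M$, the differential of $\mathcal P_{\Omega\cup S}$ has rank at least $\mathrm{rk}(\Omega\cup S)-a^2r_0>j$.

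Near each point of that open set, we can therefore choose local coordinates whose first $j$ members are entries in $\Omega$ and whose next member is an entry in $S$. By the constant rank theorem, on a small coordinate box the observations depend only on the first $j$ coordinates. Correctness on $S$ then forces coordinate $j+1$ to equal a fixed Borel function of the first $j$. This event is null by Fubini's theorem. Countably many boxes cover the open set. ∎

The following proofs bound the average error under this law, which is at most the worst-case error.

**Proof of Theorem 2 b).** Put

$$\bar r=\min\{r,(1-p)n_3/4\}\ge4,\qquad a=\lfloor\sqrt{\bar r}\rfloor-1,\qquad b=\max\{1,\lfloor(2p)^{-1/2}\rfloor\}.$$

Then $a^2\ge\bar r/9$ and $r_0\le\bar r$. Treating $p\le1/2$ and $p>1/2$ separately gives

$$\frac1{8p}\le b^2\le\frac1p,\qquad (1-p)^{b^2}\ge\frac{1-p}2.$$

In particular, $a^2b^2\le r/p\le n^2$. So we may let $X=Y$ be spanned by the indicators of $a$ disjoint sets of size $b$.

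The space $\mathbb H$ consists of the tensors that are constant on each of $a^2n_3$ disjoint cells of size $b^2$ and vanish elsewhere. The rank of a set of positions is the number of cells it meets. On average, $\Omega$ misses at least $a^2n_3(1-p)/2$ cells. By Lemma 2, at most $a^2r_0\le a^2n_3(1-p)/4$ of the missed cells contain a correct entry. The expected error is therefore at least $b^2a^2n_3(1-p)/4$, which gives (9). ∎

**Proof of the lower bound in Theorem 2 c).** We replace the constant cells by Reed–Solomon codewords, so that a partly observed block stays undetermined. Fix $0<\delta<1/8$ and put

$$a=\lfloor\sqrt r\rfloor-1,\qquad w=\Big\lceil\frac a{pn}\Big\rceil,\qquad L=\Big\lfloor\frac{(1-2\delta)a}{pw}\Big\rfloor.$$

The hypotheses give $a\to\infty$, $aw\le a+r/(pn)=o(n)$ and $pw\le p+a/n=p+o(1)$. Eventually $a<L\le n$ and $r_0\le n_3/2$.

Let $X$ consist of the vectors $(f(1),\dots,f(L),0,\dots,0)$, where $f$ is a polynomial of degree below $a$. Let $Y$ be spanned by the indicators of disjoint sets $J_1,\dots,J_a$ of size $w$. Then $\mathbb H$ is a direct sum over the $an_3$ blocks $[L]\times J_j\times\{l\}$. By polynomial interpolation,

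$$\mathrm{rk}(S)=\sum_{\text{blocks}}\min\{a,\ \text{number of rows of the block met by }S\}.$$

Call a block *thin* if it contains at most $(1-\delta)a$ samples. Its sample count has mean at most $(1-2\delta)a$ and variance at most $a$. By Chebyshev's inequality, it is thin with probability at least $1-1/(\delta^2a)$.

Let $S$ be the set of correct positions. A thin block in which $\Omega\cup S$ meets at least $a$ rows contributes at least $\delta a$ to $\mathrm{rk}(\Omega\cup S)-\mathrm{rk}(\Omega)$. By Lemma 2, there are at most $ar/\delta$ such blocks. In every other thin block, the number of wrong entries is at least

$$w(L-a)\ge\frac ap\Big(1-2\delta-pw\big(1+\tfrac1a\big)\Big)\ge\frac ap\big(1-p-2\delta-o(1)\big).$$

Hence

$$\mathsf E_{\rm TC}(p)\ge an_3\Big(1-\frac1{\delta^2a}-\frac r{\delta n_3}\Big)\,w(L-a)\ge(1-4\delta-o(1))\,\frac{1-p}p\,rn_3.$$

Let $\delta\to0$. ∎

**Proof of Theorem 3 b).** If every entry in $\Omega_0$ is overwritten with zero, then $\mathcal Y=\mathcal P_\Omega(\mathcal T_0)$ with $\Omega\sim\mathrm{Ber}(1-\rho)$. Thus $\mathsf E_{\rm RPCA}(\rho)\ge\mathsf E_{\rm TC}(1-\rho)$, and (9) applies. ∎

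## C Upper Bounds

### C.1 Sampling a Polynomial Family of Subspaces

For one fixed subspace, the scan below is the exposure argument of Karger *et al.* [1995]. We make it uniform over a polynomial family by combining Fact 1 with a change of sampling rate. Only the nonlinear parameters then cost a logarithm.

**Lemma 3.** *Let $\Phi(\theta)$ be an $N\times s$ matrix whose entries are polynomials of degree at most $\Delta$ in $\theta\in\mathbb R^m$. Let $0<p_0\le p<1$ and $\Omega\sim\mathrm{Ber}(p)$. The probability that the column space of some $\Phi(\theta)$ contains a vector $h$ that vanishes on $\Omega$ and has $\|h\|_0\ge t$ is at most*

$$\Pi\,\Big(\frac p{p_0}\Big)^s\Big(\frac{1-p}{1-p_0}\Big)^t,\qquad \Pi=(2Ns^2\Delta+1)^m.$$

*Proof.* Given $\theta$ and $\Omega$, call $i\in[N]$ *new* if row $i$ of $\Phi(\theta)$ lies outside the span of the rows $j\in\Omega$ with $j<i$. The *record* of $(\theta,\Omega)$ is the pair $(F,Z)$, where $F$ consists of the new indices in $\Omega$ and $Z$ of the new indices outside $\Omega$. Records have three properties.

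(i) We have $|F|\le s$. Every vector in the column space that vanishes on $\Omega$ also vanishes at all indices that are not new, so it is supported in $Z$.

(ii) If $F\subset\Omega'$ and $Z\cap\Omega'=\emptyset$, then $(\theta,\Omega')$ has the same record. Indeed, by induction on $i$, in both scans the earlier sampled rows span the same space as the earlier rows in $F$.

(iii) For fixed $\Omega'$, at most $\Pi$ records occur as $\theta$ varies. To see this, let $\mathrm C_i$ consist of row $i$ and the rows $j\in\Omega'$ with $j<i$. Index $i$ is new exactly when $\mathrm C_i$ has larger rank than $\mathrm C_{i'}$, where $i'$ is the last element of $\Omega'$ before $i$. (Use rank zero if there is none.) These ranks are determined by the zero pattern of the $Ns$ polynomials $\sigma_j(\mathrm C_i^T\mathrm C_i)$, $1\le j\le s$. Each has degree at most $2s\Delta$, so Fact 1 applies.

Let $\mathfrak R$ be the set of all records, over all $\theta$ and all sample sets. Draw $\Omega'\sim\mathrm{Ber}(p_0)$. By (ii) and (iii),

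$$\sum_{(F,Z)\in\mathfrak R}p_0^{|F|}(1-p_0)^{|Z|}
=\mathbb E\,\#\{(F,Z)\in\mathfrak R:F\subset\Omega',\ Z\cap\Omega'=\emptyset\}\le\Pi.$$

By (i), the probability in the lemma is at most the sum of $p^{|F|}(1-p)^{|Z|}$ over records with $|Z|\ge t$. Comparing the two sums term by term, using $|F|\le s$ and $p_0\le p$, gives the claim. ∎

### C.2 Removing the Parameters of the Slices

A direct parametrization of $\mathfrak C$ uses order $nRr$ nonlinear parameters. We instead describe a competitor by its disagreements with $\mathcal T_0$ on a random set of entries that determines its slices. This is in the spirit of information-set decoding [Prange, 1962].

**Lemma 4.** *Fix a tensor $\mathcal T_0$, an integer $t\ge1$ and $0<p_0\le p<1$. The probability that some $\mathcal T\in\mathfrak C$ with $\|\mathcal T-\mathcal T_0\|_0=t$ agrees with $\mathcal T_0$ on $\Omega\sim\mathrm{Ber}(p)$ is at most*

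$$N^{7(r^2+qt)}\Big(\frac p{p_0}\Big)^{rn_3+1}\Big(\frac{1-p}{1-p_0}\Big)^t.\tag{12}$$

*Proof.* For each $\mathcal T\in\mathfrak C$ at Hamming distance $t$ from $\mathcal T_0$, fix a representation $\sum_{k=1}^{r'}\mathrm B_k\otimes d_k$ as in Definition 2, with $1\le r'\le r$.

*Step 1: choosing frontal slices.* Draw an $r'$-subset $K\subset[n_3]$ with probability $\det(\mathrm D[K,:])^2$, as in volume sampling [Deshpande *et al.*, 2006]. By the Cauchy–Binet formula, these weights sum to one, and

$$\Pr(l\in K)=1-\det(\mathrm I-\mathrm D^Te_le_l^T\mathrm D)=\|\mathrm D^Te_l\|^2\le\nu r/n_3.$$

So we can fix $K=K(\mathcal T)$ such that $\mathrm D[K,:]$ is invertible and the frontal slices indexed by $K$ contain at most $\nu rt/n_3$ disagreements.

*Step 2: choosing rows and columns.* Call $I\subset[n]$ *good* for $\mathcal T$ if both of the following hold:

- All $\mathrm U_k[I,:]$ and $\mathrm V_k[I,:]$ have full column rank.
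- The set $A$ of disagreements $(i,j,l)$ with $l\in K$ and $\{i,j\}\cap I\ne\emptyset$ has size at most $qt$.

Draw $I\sim\mathrm{Ber}(\kappa)$ independently of $\Omega$, with $\kappa=\min\{1,\mu R\log(8rR)/n\}$. The first condition is automatic if $\kappa=1$. Otherwise, by Fact 2, it fails with probability at most $2rR/(8rR)=1/4$. Moreover, $\mathbb E|A|\le2\kappa\nu rt/n_3\le qt/4$, so the second condition fails with probability at most $1/4$. Thus $I$ is good for any given $\mathcal T$ with probability at least $1/2$.

For each $\Omega$ in the event of the lemma, select one witness $\mathcal T$, and average over $I$. This bounds the probability of the event by

$$2\max_I\ \Pr_\Omega(\text{there is a witness for which }I\text{ is good}).\tag{13}$$

Fix $I$ from now on.

*Step 3: a parametrization.* Give each witness for which $I$ is good the label $(K,A,(R_k)_k)$, where $R_k=\operatorname{rank}\mathrm B_k$. The number of possible labels is at most

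$$n_3^r\,(N+1)^{qt}\,(R+1)^r\le N^{r+2qt}.$$

Fix a label. Let $\theta$ consist of an $r'\times r'$ matrix $\mathrm G$, with columns indexed by $K$, and a tensor $\mathcal Z$ supported on $A$. This gives $m\le r^2+qt$ variables. Define

$$\mathrm M_k=\sum_{l\in K}\mathrm G_{kl}\,(\mathcal T_0+\mathcal Z)(:,:,l),\qquad \mathrm C_k=\mathrm M_k[I,I],$$

$$\mathrm P_k(\theta)=\mathrm M_k[:,I]\Big(\sum_{j=0}^{R_k-1}\sigma_j(\mathrm C_k^T\mathrm C_k)\,(-\mathrm C_k^T\mathrm C_k)^{R_k-1-j}\Big)\mathrm C_k^T\,\mathrm M_k[I,:],$$

with $\mathrm P_k=0$ if $R_k=0$. The entries of $\mathrm P_k$ are polynomials in $\theta$ of degree at most $2(2R+1)\le6R$. These polynomials depend only on $\mathcal T_0$, $I$ and the label.

For a witness with this label, take $\mathrm G=\mathrm D[K,:]^{-1}$ and $\mathcal Z=\mathcal P_A(\mathcal T-\mathcal T_0)$. Then $\mathrm M_k$ agrees with $\mathrm B_k$ on all rows in $I$ and all columns in $I$. Suppose $R_k\ge1$. Since $I$ is good, $\mathrm C_k=\mathrm U_k[I,:]\,\mathrm S_k\mathrm V_k[I,:]^T$ has rank $R_k$, and its pseudoinverse is

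$$\mathrm C_k^+=(\mathrm V_k[I,:]^T)^+\,\mathrm S_k^{-1}\,\mathrm U_k[I,:]^+.$$

This yields the skeleton identity $\mathrm B_k=\mathrm M_k[:,I]\,\mathrm C_k^+\,\mathrm M_k[I,:]$ (cf. [Goreinov *et al.*, 1997]).

Write $\sigma_j=\sigma_j(\mathrm C_k^T\mathrm C_k)$. By the characteristic equation, each nonzero eigenvalue $\lambda$ of $\mathrm C_k^T\mathrm C_k$ satisfies

$$\sum_{j<R_k}\sigma_j(-\lambda)^{R_k-1-j}=\sigma_{R_k}/\lambda.$$

Hence the bracket in the definition of $\mathrm P_k$, multiplied by $\mathrm C_k^T$, equals $\sigma_{R_k}\mathrm C_k^+$. This is the formula of Decell [1965]. It follows that $\mathrm P_k(\theta)$ is a positive multiple of $\mathrm B_k$, which is also true when $R_k=0$.

*Step 4: the union bound.* Let $\Phi(\theta)$ have as columns the vectorizations of $\mathcal T_0$ and of $\mathrm P_k(\theta)\otimes e_l$, for $k\le r'$ and $l\le n_3$. Pad it with zero columns so that $s=rn_3+1$. By Step 3, for every witness with this label, $\mathcal T-\mathcal T_0$ lies in the column space of some $\Phi(\theta)$.

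Apply Lemma 3 with $\Delta=6R$. Since $s\le2n_3^2$, $R\le n$ and $n\ge2$, we have $2Ns^2\Delta+1\le48Nnn_3^4+1\le N^5$. Summing over labels and using (13), the prefactor is at most

$$2N^{r+2qt}N^{5(r^2+qt)}\le N^{7(r^2+qt)}.\qquad∎$$

### C.3 Proof of Theorem 2 a) and c)

Put $\gamma=p/(1-p)\le1$, $p_0=pe^{-\epsilon}$ and $x=1-e^{-\epsilon}\in[\epsilon-\epsilon^2/2,\epsilon]$. Then

$$\log\frac{1-p_0}{1-p}=\log(1+\gamma x)\ge\gamma(x-x^2/2)\ge\gamma(\epsilon-\epsilon^2).$$

By hypothesis, $7q\log N\le\epsilon^2\gamma$. So the logarithm of (12) is at most

$$7r^2\log N+\epsilon(rn_3+1)-\gamma\epsilon(1-2\epsilon)\,t.$$

If $t$ exceeds the right side of (8), this is at most $\epsilon-4r^2\log N\le-3\log N$. Summing over $t\le N$ proves a).

The exceptional event adds at most $1/N$ to the expected error. Under the hypotheses of c), let $\epsilon\to0$ so slowly that $7q\log N\le\epsilon^2p$ and $r\log N=o(\epsilon n_3)$. Then (8) gives the upper bound in (10). The lower bound was proved in Section B. ∎

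### C.4 Proof of Theorem 3 a)

Let $\hat{\mathcal T}$ solve (4), and let $S$ be the support of $\hat{\mathcal T}-\mathcal T_0$. The two tensors coincide outside $S$. On $S\setminus\Omega_0$, the observation agrees with $\mathcal T_0$ and disagrees with $\hat{\mathcal T}$. Optimality therefore forces $|S\setminus\Omega_0|\le|S\cap\Omega_0|$.

Let $E_t$ be the event that some member of $\mathfrak C$ differs from $\mathcal T_0$ exactly on a set $S$ of size $t$ with $|S\setminus\Omega_0|\le t/2$. This event depends only on $\Omega_0$.

Form $\Omega$ from the complement of $\Omega_0$ by deleting each position independently with probability $\zeta=\rho/(1-\rho)$. Then $\Omega\sim\mathrm{Ber}(1-2\rho)$. Given $\Omega_0$ in $E_t$ and a corresponding $S$, the set $\Omega$ misses $S$ with probability at least $\zeta^{t/2}$.

Apply Lemma 4 with $p=1-2\rho$ and $p_0=g/8\le p$. Since $2\rho/\sqrt\zeta=\sqrt{1-g}$,

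$$\Pr(E_t)\le N^{7(r^2+qt)}\Big(\frac8g\Big)^{rn_3+1}\Big(\frac{\sqrt{1-g}}{1-g/8}\Big)^t
\le N^{7r^2}\Big(\frac8g\Big)^{rn_3+1}e^{-gt/8}.$$

The last step uses $\sqrt{1-g}\le e^{-g/2}$, $(1-g/8)^{-1}\le e^{g/4}$ and $7q\log N\le g/8$. The bound is at most $N^{-3}$ when $t$ exceeds the right side of (11). Summing over $t\le N$ completes the proof. ∎

## D Proof of Theorem 4

**Part a).** Repeat Steps 1–3 of Lemma 4, using representations with all $d_k\in W$. Now

$$\mathcal T-\mathcal T_0=\sum_k\mathrm P_k(\theta)\otimes w_k-\mathcal T_0$$

for some $w_k\in W$. Treat the coordinates of the $w_k$ in a basis of $W$ as at most $r^2$ further variables, and take the right side as the only column of $\Phi$.

Lemma 3 applies with $s=1$, $\Delta=6R+1$, $m\le2r^2+qt$ and $p_0=p/2$. Again $2Ns^2\Delta+1\le N^5$. Since $(1-p)/(1-p/2)\le e^{-p/2}$, the bound (12) is replaced by

$$2N^{12r^2+7qt}e^{-pt/2}\le2N^{12r^2}e^{-pt/4}.$$

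This is at most $N^{-3}$ for $t\ge64r^2\log N/p$. A consistent member of the subclass therefore has expected error at most $64r^2\log N/p+1/N$.

**Part b).** Let the columns of $\mathrm F\in\mathbb R^{n_3\times r}$ be the normalized indicators of $r$ equal blocks, and let $W$ be their span. The map $\mathcal T\mapsto\mathcal T\times_3\mathrm F$ rescales each entry of an $n\times n\times r$ tensor and repeats it $n_3/r$ times. It replaces the transform $\mathrm D$ by $\mathrm F\mathrm D$, whose squared row norms are at most $r/n_3$. It thus maps the class with third dimension $r$ into the subclass for $W$, and it preserves (6).

At least one copy of a given entry is sampled with probability

$$p'=1-(1-p)^{n_3/r}\in\Big[\frac{pn_3}{2r},\frac{pn_3}r\Big].$$

Any estimator for the large tensor gives a randomized estimator for the small tensor at rate $p'$. It simulates which copies were sampled, runs the given estimator, and reads one uniformly random copy of each entry. Its expected error is $r/n_3$ times that of the given estimator.

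The hypotheses give $p'\le1/2$, $p'n^2\ge r$ and $(1-p')r\ge16$. By (9) with third dimension $r$, the small problem has minimax error at least $r^2/(4608\,p')$. Multiplying by $n_3/r$ and using $p'\le pn_3/r$ proves the claim. ∎
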